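# Reaching the global maximum in the E-step of spatial clustering when one class separates the others

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ambroise and Govaert (1998) proved that the fixed point iteration in the E-step of the Neighborhood EM algorithm converges to the maximizer of its criterion when $\beta V_{\max}<1$. Here $\beta$ is the spatial penalty and $V_{\max}$ the largest number of neighbors. Later work reached the spectral bound beyond which the fixed point may fail to be unique. We go past this bound, for any number of classes, under conditions on the data. The main condition is that, at each site, all classes except a common reference class and one other are sufficiently unlikely. The criterion is then supermodular after a partial maximization. It can be maximized to accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, and the unmodified iteration converges to a global maximizer from every start with a high enough value. Outside a small set of mixing proportions, a start computed in polynomial time gives geometric convergence. For three equally likely gray levels with a common variance, spaced $d$ standard deviations apart, the condition holds for every image up to $\beta V_{\max}\sim d^2/2$ as $d$ grows. Without a condition on the data, the three-class problem on the four-neighbor grid is NP-hard for every rational $\beta>1/2$.

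*Keywords:* EM algorithm; Gaussian mixtures; Spatial data; Mean field; Supermodularity

## 1. Introduction

Spatial clustering looks for classes that fit the measurements and vary little between neighboring sites. The Neighborhood EM algorithm (NEM) balances these goals with a coefficient $\beta$. Its E-step maximizes a criterion over fuzzy classifications by a fixed point iteration. Theorem 1 of Ambroise and Govaert (1998) guarantees convergence to the maximizer for $\beta<1/V_{\max}$. On an image this means $\beta<0.25$, whereas their best segmentations used $\beta=0.5$ and $\beta=1$.

The iteration is the parallel mean field method for a Potts model. Three kinds of results are available for it:

- *Contraction.* Wang (2026) proves convergence to the unique maximizer when $\beta\lambda<2$, where $\lambda\le V_{\max}$ is the largest eigenvalue of the neighborhood matrix. He also shows that the constant 2 is optimal in general. Related criteria appear in Bhattacharya et al. (2023) and Caprio et al. (2026).
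- *Lyapunov functions.* Marcus and Westervelt (1989) show that symmetric networks of sigmoid units have only fixed points and cycles of period two as attractors. This does not tell whether the limit is a maximizer.
- *Monotonicity, for two classes.* Koehler (2019) proves that the iteration reaches the global maximum for every $\beta$, from a suitable start, if all sites favor the same class. For general two-class data he approximates the maximum by a minimum cut, following Korč et al. (2012).

The last approach does not apply directly to three or more classes. The criterion is not supermodular in the class memberships, and for large $\beta$ its maximization contains the NP-hard multiterminal cut problem (Dahlhaus et al., 1994).

This paper gives global guarantees for any number of classes beyond $\beta\lambda=2$. Theorem 1 keeps the conclusion of the original theorem under a weaker spectral condition, which takes the confidence of each site into account. Theorem 2, the main result, applies when a reference class separates the other classes. It allows many fixed points, and it rests on an order which the iteration preserves although the classes themselves are not ordered. Theorem 3 shows that, unless P = NP, some condition on the data is needed as soon as $\beta V_{\max}>2$, with at least three classes and three neighbors. All results concern one E-step, with the mixture parameters fixed.

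Section 2 sets up the problem and Section 3 contains the theorems. Section 4 applies them to images.

## 2. Gaussian mixtures and spatial clustering

### 2.1. The criterion and the iteration

Observations $x_1,\dots,x_N$ are modeled by a mixture with proportions $p_k$ and Gaussian densities $f_k$. We number the $K\ge2$ classes from $0$ to $K-1$ and call $h_{ik}=\log(p_kf_k(x_i))$ the *fields*. The matrix $V=(v_{ij})$ is the adjacency matrix of the neighborhood graph. We put

$$B=\max(1,\beta V_{\max}).$$

Let $\mathcal P$ be the compact set of $N\times K$ matrices $c$ whose rows $c_i$ are probability vectors. The E-step maximizes over $\mathcal P$

$$U(c)=\sum_{i,k}c_{ik}(h_{ik}-\log c_{ik})+\frac\beta2\langle c,Vc\rangle . \tag{1}$$

It uses the iteration $c^{m+1}=F(c^m)$, where

$$F(c)_i=\operatorname{softmax}(g_i(c)),\qquad g_i(c)=h_i+\beta(Vc)_i . \tag{2}$$

The row $F(c)_i$ is the unique maximizer of $U$ over $c_i$ when the other rows are fixed. Hence every maximizer of $U$ is a fixed point of $F$ and has positive entries. "Maximizer" always means global maximizer. In complexity statements the input consists of $V$, $\beta$ and the fields, available to any required precision.

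### 2.2. Notation and standard facts

The norm $\|\cdot\|$ is Euclidean, $e_k$ is a basis vector of $\mathbb R^K$, and $T=\{v\in\mathbb R^K:\sum_kv_k=0\}$. The derivative of the softmax, at a point where its value is $p$, is the covariance matrix

$$\Gamma(p)=\operatorname{diag}(p)-pp^{\mathsf T},\qquad \|\Gamma(p)\|\le\tfrac12 .$$

At a fixed point $c^+$, let $\Gamma$ be the block diagonal operator on $T^N$ with blocks $\Gamma(c_i^+)$. It is positive definite. The Jacobian of $F$ and the negative Hessian of $U$ are

$$M=\beta\Gamma V,\qquad A=\Gamma^{-1}-\beta V. \tag{3}$$

The operator $M$ is similar to the symmetric operator $\beta\Gamma^{1/2}V\Gamma^{1/2}$.

We use two standard results.

- *Perron–Frobenius theorem for cones* (Berman and Plemmons, 1994, Ch. 1). Suppose that a linear map $M$ preserves a closed, convex, pointed cone with nonempty interior. Then its spectral radius is an eigenvalue with an eigenvector in the cone. If a power of $I+M$ sends every nonzero vector of the cone into the interior, this eigenvalue is simple and the eigenvector is interior.
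- *Supermodular maximization.* A function $W$ is supermodular if $W(q\vee q')+W(q\wedge q')\ge W(q)+W(q')$, where $\vee,\wedge$ are the coordinatewise maximum and minimum. On a box or a grid this is equivalent to nonnegative mixed second differences (Topkis, 1978). A supermodular function on $\{0,\dots,n\}^N$ can be maximized with a number of evaluations and operations polynomial in $N$ and $n$ (Schrijver, 2000, applied to a ring family; see also Bach, 2019).

## 3. Convergence of the estimation step

### 3.1. Convergence from every start

A site that is confidently classified transmits little influence. Mooij and Kappen (2007) used this observation for belief propagation. We combine it with the symmetrized divergence argument of Bhattacharya et al. (2023).

**Theorem 1.** *Let $c^+$ be a fixed point of $F$. Put $\pi_i=\max_kc^+_{ik}$ and*

$$w_i=\max\Big(4,\ \log\frac{\pi_i}{1-\pi_i}\Big),\qquad \rho_+=2\beta\,\lambda_{\max}\Big(\frac{v_{ij}}{\sqrt{w_iw_j}}\Big)_{i,j}.$$

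*If $\rho_+\le1$, the iteration converges to $c^+$ from every start, and $c^+$ is the unique fixed point and the unique maximizer. If $\rho_+<1$, the convergence is geometric.*

Since $\rho_+\le\beta\lambda/2$, this contains the condition $\beta\lambda<2$ and its endpoint.

**Proof.** For positive probability vectors put $J(p',p)=\sum_k(p'_k-p_k)\log(p'_k/p_k)$. We first show that

$$J(p',c_i^+)>\tfrac12w_i\|p'-c_i^+\|^2\qquad\text{for }p'\ne c_i^+. \tag{4}$$

Let $a$ and $a'=a+t$ be the masses that $c_i^+$ and $p'$ give to $\{k:p'_k>c^+_{ik}\}$. Then $\|p'-c_i^+\|^2\le2t^2$. The log-sum inequality gives $J\ge t(x'-x)$, where $x,x'$ are the log-odds of $a,a'$.

Every chord of the logistic function has slope less than $1/4$. If $w_i>4$, then $|x|\ge w_i$, and every chord starting at $x$ has slope less than $1/|x|$. This is clear for a chord that reaches $0$, and follows for the others by convexity or concavity on the half-line containing $x$. Thus $x'-x>w_it$, which proves (4).

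For positive $c$ put $D(c)=\sum_iJ(c_i,c_i^+)$, $u=c-c^+$ and $u'=F(c)-c^+$. By (2), the Cauchy–Schwarz inequality and (4),

$$D(F(c))=\beta\langle u',Vu\rangle\le\rho_+\sqrt{D(F(c))\,D(c)} .$$

So $D(F(c))\le\rho_+^2D(c)$. The strictness in (4) also gives $D(F(c))<D(c)$ for $c\ne c^+$ when $\rho_+=1$.

From the first step on, the iterates lie in the compact set $F(\mathcal P)$ of positive matrices. Every accumulation point $c$ satisfies $D(F(c))=D(c)$, so it equals $c^+$. Uniqueness of the fixed point follows, and maximizers are fixed points. □

### 3.2. Convergence when one class separates the others

We now allow several fixed points. We say that class $0$ is a *reference class* if every site $i$ has a class $k(i)\neq0$ such that

$$\sum_{l\notin\{0,k(i)\}}p_lf_l(x_i)\ \le\ \frac{e^{-\beta V_{\max}}}{3B}\;p_0f_0(x_i). \tag{R}$$

The class $k(i)$ may vary from site to site, and its likelihood is unrestricted. For $K=2$ the condition always holds.

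**Theorem 2.** *Assume (R).*

*(a) The criterion $U$ has finitely many maximizers, and each attracts a neighborhood of itself under $F$. There is an $\varepsilon_0>0$, depending on the instance, such that the iteration converges to a maximizer whenever $U(c^0)\ge\max U-\varepsilon_0$.*

*(b) For every $\varepsilon\in(0,1)$, a matrix $c^0$ with $U(c^0)\ge\max U-\varepsilon$ can be computed in time polynomial in $1/\varepsilon$ and the size of the input.*

*(c) Let $0<\eta\le1$. Multiply $p_0$ by $e^t$, with $t\ge0$, and renormalize the proportions; this preserves (R). For all $t$ outside a set of Lebesgue measure at most $\eta$, the maximizer $c^+$ is unique. For these $t$, the iteration started from the output of (b) with $\varepsilon=10^{-7}\eta^3/(N^3B^6)$ satisfies*

$$\|c^m-c^+\|\le\exp\Big(-\frac{\eta\,m}{32NB}\Big)\qquad(m\ge0).$$

**Proof.** The proof uses the following objects:

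- $r_i(c)$ is the softmax of $g_i(c)$ restricted to the classes other than $k(i)$, with entry $0$ at $k(i)$.
- $S(c)=\sum_ic_{i0}$ is the size of the reference class.
- $\mathcal C$ is the closed convex cone
$$\mathcal C=\Big\{v\in T:\ 3\sum_{l\ne0}\max(-v_l,0)\le-v_0\Big\}.$$
We write $c\preceq c'$ when $c'-c\in\mathcal C^N$.

Since $(Vc)_{il}-(Vc)_{i0}\le V_{\max}$, condition (R) gives

$$1-r_{i0}(c)\le\frac1{3B+1}\le\frac14\qquad\text{for all }c\in\mathcal P. \tag{5}$$

*Step 1: the iteration preserves the order.* A nonzero $v\in\mathcal C$ has $v_0<0$. Scale it so that $v_0=-1$. Among its other entries, the negative ones have total size at most $1/3$ and the positive ones at most $4/3$. Therefore

$$\|v\|\le\tfrac83|v_0|,\qquad v\cdot v'\ge\big(1-2\cdot\tfrac43\cdot\tfrac13\big)v_0v_0'=\tfrac19v_0v_0'\qquad(v,v'\in\mathcal C). \tag{6}$$

In particular $\mathcal C$ is pointed. A vector that satisfies the defining inequality strictly is interior to $\mathcal C$ in $T$.

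Let $r=r_i(c)$. By (5), the vector $a_i=e_{k(i)}-r$ belongs to $\mathcal C$. For $v\in\mathcal C$ with $v_0=-1$ and for $l\ne0$, we have

$$v_l-v_0\ge\tfrac23,\qquad r\cdot v-v_0\le\tfrac14\cdot\tfrac73<\tfrac23 .$$

Hence $(\Gamma(r)v)_l=r_l(v_l-r\cdot v)\ge0$ for $l\ne0$. So $\Gamma(r)v\in\mathcal C$, and this vector is interior if $K\ge3$.

Write $F(c)_i=qe_{k(i)}+(1-q)r$, with $0<q<1$. The law of total covariance gives

$$\Gamma(F(c)_i)=q(1-q)\,a_ia_i^{\mathsf T}+(1-q)\,\Gamma(r).$$

By (6), this matrix maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$. (For $K=2$, the vector $a_i$ is itself interior.) Since $V$ preserves $\mathcal C^N$, so does the Jacobian of $F$ at every point of $\mathcal P$. Integrating along a segment, we find that $c\preceq c'$ implies $F(c)\preceq F(c')$.

*Step 2: a partial maximization is supermodular.* For $q\in[0,1]^N$ define

$$W(q)=\max\{U(c):\ c_{i,k(i)}=q_i\text{ for all }i\},\qquad G_q(c)_i=q_ie_{k(i)}+(1-q_i)r_i(c).$$

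A matrix attaining $W(q)$ is optimal in each row, so it is a fixed point of $G_q$. The Jacobian of $G_q$ is $\beta\Gamma'V$, where $\Gamma'$ has blocks $(1-q_i)\Gamma(r_i)$. For any vector $\theta$,

$$\theta^{\mathsf T}\Gamma(r)\theta\le\sum_lr_l(\theta_l-\theta_0)^2\le2(1-r_0)\|\theta\|^2.$$

With (5) this yields $\|\beta\Gamma'V\|\le2/3$. Thus $G_q$ is a contraction of $\mathcal P$. Its fixed point $\hat c(q)$ is continuous on the cube and smooth inside it, and $W(q)=U(\hat c(q))$.

Let $a^{(j)}$ have the vector $a_j$ in row $j$ and zeros elsewhere. Differentiating the fixed point equation gives

$$\frac{\partial\hat c}{\partial q_j}=\sum_{n\ge0}(\beta\Gamma'V)^na^{(j)} .$$

By Step 1 every term lies in $\mathcal C^N$. Also $\|a^{(j)}\|\le\sqrt2$ and $S(a^{(j)})\le-3/4$. Consequently

$$\frac{\partial\hat c}{\partial q_j}\in\mathcal C^N,\qquad\Big\|\frac{\partial\hat c}{\partial q_j}\Big\|\le3\sqrt2,\qquad\frac{\partial S(\hat c)}{\partial q_j}\le-\frac34 . \tag{7}$$

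Now regard $U$ as a function of $(q,r)$, through $c_i=q_ie_{k(i)}+(1-q_i)r_i$. At $\hat c(q)$ it is stationary in $r$. Therefore, with $g_i=g_i(\hat c(q))$,

$$\frac{\partial W}{\partial q_i}=-\log\frac{q_i}{1-q_i}+g_{i,k(i)}-\log\sum_{l\ne k(i)}e^{g_{il}} .$$

For $j\ne i$, (6) and (7) give

$$\frac{\partial^2W}{\partial q_j\partial q_i}=\beta\,a_i\cdot\Big(V\frac{\partial\hat c}{\partial q_j}\Big)_i\ge0 .$$

So $W$ is supermodular on the open cube, and by continuity on the closed cube.

*Step 3: proof of (b).* Take a maximizer, with coordinates $(q,r)$. Keep $r$ fixed. Round the $q_i$ independently and without bias to neighboring points $Q_i$ of $\{0,1/n,\dots,1\}$.

Apart from the binary entropies of the $q_i$, the function $U$ is affine in each $q_i$. The expected loss is therefore the sum of the expected Kullback–Leibler divergences of Bernoulli$(Q_i)$ from Bernoulli$(q_i)$. Each term is at most

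$$\frac{\operatorname{Var}Q_i}{q_i(1-q_i)}\le\frac{\min(q_i,1/n)\min(1-q_i,1/n)}{q_i(1-q_i)}\le\frac2n .$$

With $n=\lceil8N/\varepsilon\rceil$, some grid point has $W\ge\max U-\varepsilon/4$.

Iterating the contraction $G_q$ evaluates $W(q)$ in time polynomial in the number of digits required. To absorb the numerical error, add $\delta(\sum_iq_i)^2$ to $W$, with $\delta=\varepsilon/(4N^2)$. This raises every elementary mixed difference on the grid by $2\delta/n^2$. A deterministic rational approximation with error at most $\delta/(2n^2)$ is then exactly supermodular.

Maximize this approximation as in Section 2.2. The resulting point $q$ satisfies $W(q)\ge\max U-3\varepsilon/4$. Output a matrix $c^0\in\mathcal P$ with $\|c^0-\hat c(q)\|\le\varepsilon$ and $U(c^0)\ge W(q)-\varepsilon/4$, obtained by iterating $G_q$.

*Step 4: proof of (a).* The argument follows a pattern familiar for monotone maps (Hirsch and Smith, 2005). Connected components can be treated separately, and an isolated site is fixed after one step. So let the graph be connected, with $N\ge2$.

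Let $c^+$ be a maximizer. Then $A$ is positive semidefinite, so the eigenvalues of $M$ are real and at most $1$. By Step 1 and connectivity, $(I+M)^N$ maps nonzero elements of $\mathcal C^N$ to interior ones. The spectral radius $\rho$ of $M$ is thus a simple eigenvalue with an interior eigenvector $z$, and $\rho\le1$. If $\rho<1$, then $c^+$ is an isolated, attracting fixed point.

Suppose that $\rho=1$, so that $z$ spans the kernel of $A$. Let $\omega\in\mathcal C^N$ have all its rows equal to $K^{-1}\mathbf 1-e_0$. Then $\langle\omega,u\rangle=-S(u)$ on $T^N$, and $\langle\omega,z\rangle>0$. With gradients taken in $T^N$, consider the equations

$$\nabla U(y)+\mu\,\omega=0,\qquad\langle\omega,y-c^+\rangle=\tau . \tag{8}$$

Their derivative in $(y,\mu)$ at $(c^+,0)$ is injective. Indeed, $Au=\nu\omega$ and $\langle\omega,u\rangle=0$ imply $\langle u,Au\rangle=0$. Then $u$ is a multiple of $z$, so $u=0$ and $\nu=0$.

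The analytic implicit function theorem gives a solution $y(\tau),\mu(\tau)$ for small $\tau$. The fixed points near $c^+$ are the points of this curve at which $\mu=0$. Differentiating (8) and pairing with $z$ gives $\mu'(0)=0$. Hence $y'(0)$ is a positive multiple of $z$. Moreover

$$\frac{d}{d\tau}U(y(\tau))=-\mu(\tau).$$

Suppose first that $\mu$ is not identically zero. Its zero at $0$ is then isolated. Since $c^+$ is a maximizer, $\mu(\tau)$ has the sign of $\tau$ for small $\tau\neq0$. The first equation in (8) says that $y_i=\operatorname{softmax}(g_i(y)+\mu\omega_i)$. Therefore

$$y(\tau)-F(y(\tau))=\mu(\tau)\,(\Gamma\omega+o(1)),$$

and $\Gamma\omega$ is interior to the cone. For small $\tau>0$ we obtain

$$y(-\tau)\preceq F(y(-\tau))\preceq c^+\preceq F(y(\tau))\preceq y(\tau).$$

The order interval between $y(-\tau)$ and $y(\tau)$ is a neighborhood of $c^+$. By (6) it shrinks to $c^+$ as $\tau\to0$, so for small $\tau$ it contains no other fixed point. The orbits of its two endpoints are monotone and stay in the interval. By (6) they converge, necessarily to $c^+$. They enclose every orbit starting in the interval, so $c^+$ is attracting.

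Suppose next that $\mu$ is identically zero. Then all the $y(\tau)$ are non-isolated maximizers, and $S(y(\tau))=S(c^+)-\tau$. Every non-isolated maximizer falls under this case, because the preceding cases give isolated ones. But the non-isolated maximizers form a compact set. If it were nonempty, a point minimizing $S$ on it would give a contradiction. So this case does not occur.

All maximizers are therefore isolated and attracting, and by compactness there are finitely many. The union of their basins is open in $\mathcal P$. On its compact complement $U$ stays strictly below $\max U$, which gives $\varepsilon_0$.

*Step 5: growth around the maximizer.* Changing $p_0$ as in (c) replaces $U$ by $U_t=U+tS$, up to a constant. Put $\gamma=\eta/N$. We use a one-dimensional Alexandrov-type contact argument, which plays the role of the isolation lemmas of discrete optimization (Beier and Vöcking, 2006).

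For $s\in\mathbb R$ choose a maximizer $y^s$ of $U+sS+\frac\gamma2S^2$, and let $R(s)=S(y^s)\in[0,N]$. Comparing the optimality inequalities at two values of $s$ shows that $R$ is nondecreasing. The increasing map $s\mapsto s+\gamma R(s)$ therefore misses only points lying in its jumps, whose total length is at most $\gamma N=\eta$.

If $t=s+\gamma R(s)$, then $c^+=y^s$ maximizes $U_t+\frac\gamma2(S-R(s))^2$. That is,

$$U_t(c^+)-U_t(c)\ge\frac\gamma2\big(S(c)-S(c^+)\big)^2\qquad\text{for all }c\in\mathcal P. \tag{9}$$

Fix such a $t\ge0$, and let $W,\hat c,F$ refer to $U_t$. Write $c^+=\hat c(q^+)$. If $q$ is comparable with $q^+$, then (7) gives $|S(\hat c(q))-S(c^+)|\ge\frac34\|q-q^+\|_1$. For an arbitrary $q$, supermodularity and (9) then give

$$
\begin{aligned}
W(q^+)-W(q)&\ge[W(q^+)-W(q\vee q^+)]+[W(q^+)-W(q\wedge q^+)]\\
&\ge\frac{9\gamma}{64}\|q-q^+\|_1^2\ \ge\ \frac\gamma8\|q-q^+\|_1^2 .
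\end{aligned}
$$

So the maximizer is unique. By (7), the point $q$ found in Step 3 satisfies $\|\hat c(q)-c^+\|\le12\sqrt{\varepsilon/\gamma}$. Put $\alpha=\gamma/(8B)\le1$. With $\varepsilon=10^{-7}\gamma^3/B^6$ we get

$$\|c^0-c^+\|\le12\sqrt{\varepsilon/\gamma}+\varepsilon\le\frac{\alpha}{8B^2}. \tag{10}$$

*Step 6: proof of (c).* Let $z\in\mathcal C^N$ be an eigenvector of $M$ for its spectral radius $\rho$. Expanding (9) to second order and using (6), we obtain

$$\langle z,Az\rangle\ge\gamma S(z)^2\ge\frac\gamma8\|z\|^2.$$

If $\rho>0$, the left side equals $(\rho^{-1}-1)\beta\langle z,Vz\rangle$, and $0<\beta\langle z,Vz\rangle\le B\|z\|^2$. In all cases,

$$\rho\le\frac1{1+\alpha}\le e^{-\alpha/2}.$$

Put $u_m=c^m-c^+$ and $\zeta_m=\beta Vu_m$. Then $u_{m+1}=\tilde\Gamma_m\zeta_m$, where $\tilde\Gamma_m$ averages the softmax derivatives along the segment from $g(c^+)$ to $g(c^m)$. Along this segment each probability is at most $e^{2B\|u_m\|}$ times its value in $c^+$. A variance is a minimum of mean squares, so $\tilde\Gamma_m\le e^{2B\|u_m\|}\Gamma$ as quadratic forms.

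As long as $\|u_m\|\le\alpha/(8B)$, it follows that

$$\|\Gamma^{-1/2}u_{m+1}\|\le e^{\alpha/4}\|\Gamma^{1/2}\zeta_m\|,\qquad\|\Gamma^{1/2}\zeta_{m+1}\|\le\rho\,\|\Gamma^{-1/2}u_{m+1}\| .$$

Thus $\|\Gamma^{1/2}\zeta_m\|$ is multiplied by at most $e^{-\alpha/4}$ at each step. Since $\|\Gamma\|\le1/2$ and $\|\zeta_0\|\le B\|u_0\|$,

$$\|u_{m+1}\|\le\tfrac12e^{\alpha/4}e^{-\alpha m/4}B\|u_0\|\le e^{-\alpha(m+1)/4}B\|u_0\| .$$

By (10), the required bound $\|u_m\|\le\alpha/(8B)$ holds for all $m$ by induction. Finally $\alpha/4=\eta/(32NB)$. □

For $K=2$, part (b) is the result of Koehler (2019). Parts (a) and (c) then apply to all data and all $\beta$, without his assumption that every site favors the same class.

### 3.3. The need for a condition on the data

Jain et al. (2018) show that mean field optimization is NP-hard for Ising models with general interactions. Here all interactions are attractive and equal, and $\beta$ may be arbitrarily close to $2/V_{\max}$. The proof uses bistable blocks, in the spirit of Sly (2010). It also uses a third class to produce repulsion, an idea present in Dahlhaus et al. (1994) and Goldberg and Jerrum (2007).

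**Theorem 3.** *Fix $K\ge3$ and a rational $\beta$. Take the mixture in $\mathbb R^K$ with equal proportions, identity covariances and means $e_k$, and let the observations be arbitrary rational vectors.*

*(a) If $\Delta\ge3$ is an integer and $\beta\Delta>2$, there is an $\varepsilon>0$ such that approximating $\max U$ within $\varepsilon N$ is NP-hard on graphs with $V_{\max}\le\Delta$.*

*(b) If $\beta>1/2$, approximating $\max U$ within $1$ is NP-hard on square images with four neighbors per pixel.*

**Proof.** For this mixture $h_{ik}$ equals $x_{ik}$ plus a computable term independent of $k$. We may therefore prescribe the fields. At first we also allow the value $-\infty$, which forbids a class at a site. All classes other than $0,1,2$ are forbidden.

*A binary problem.* Let $G$ be a graph of maximum degree three, with independence number $\iota(G)$. Approximating $\iota(G)$ within a small enough constant times $|G|$ is NP-hard (Chlebík and Chlebíková, 2006). Computing it exactly is NP-hard for planar $G$ (Garey and Johnson, 1977).

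For (a), let $G'$ be obtained by subdividing each edge once. For (b), let $G'$ be a subdivision of the planar graph $G$ drawn in a grid of polynomial size, which can be found in polynomial time (Tamassia and Tollis, 1989). In both cases $G'$ is bipartite. Let $n$ be its number of nodes.

For $b\in\{0,1\}^{G'}$, define $P(b)$ as $\sum_{v\in G}b_v$ minus, for each path $v_0,\dots,v_\ell$ replacing an edge, the penalty

$$\sum_{j=0}^{\ell-2}b_{v_j}(1-b_{v_{j+1}})+b_{v_{\ell-1}}b_{v_\ell}.$$

The least penalty, given the endpoints, is $b_{v_0}b_{v_\ell}$. Hence $\max P=\iota(G)$. The linear coefficients of $P$ are bounded, and each edge of $G'$ has coefficient $\pm1$.

*Blocks.* Choose a fixed connected graph $Q$ whose average degree exceeds $2/\beta$. For (b), take a large square. For (a), take a large $\Delta$-regular circulant graph containing a Hamiltonian cycle, and delete two disjoint chords. This leaves four sites of degree $\Delta-1$.

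Allow two classes on $Q$, with zero fields and memberships $(1\pm s_i)/2$. Up to a constant, the criterion is

$$E(s)=\frac\beta4s^{\mathsf T}V_Qs+\sum_iH\Big(\frac{1+s_i}2\Big),$$

where $H$ is the binary entropy. The point $0$ is not a maximizer, because $\beta\lambda_{\max}(V_Q)>2$. Also $E(|s|)\ge E(s)$, with equality only if $s_is_j\ge0$ on all edges.

A nonnegative maximizer solves $s=\tanh(\beta V_Qs/2)$, so it is positive by connectivity. There is only one positive solution $\bar s$. Indeed, if $s,s'$ are two of them and $\theta=\min_is_i/s_i'<1$, strict concavity of $\tanh$ gives $s>\theta s'$ in every coordinate, a contradiction. So the maximizers are $\pm\bar s$.

The negative Hessian at $\bar s$ has nonpositive off-diagonal entries. It maps $\bar s$ to the positive vector with entries $\bar s_i/(1-\bar s_i^2)-\operatorname{artanh}\bar s_i$, so it is positive definite. By compactness there is a $\kappa>0$ with

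$$E(\bar s)-E(s)\ge\kappa\operatorname{dist}(s,\{\pm\bar s\})^2 . \tag{11}$$

*The instance.* Replace each node of $G'$ by a copy of $Q$. Blocks on one side of the bipartition allow the classes $\{0,1\}$, and those on the other side allow $\{0,2\}$. On blocks put $y_i=1-c_{i0}=(1+s_i)/2$. The states $s=\bar s$ and $s=-\bar s$ encode $b_v=1$ and $b_v=0$.

For each edge of $G'$, add a *link* site adjacent to one site in each of its two blocks. In (a), use distinct sites of degree $\Delta-1$. In (b), separate the squares by corridors one pixel wide, and take one corridor pixel between the two squares as the link. All remaining pixels allow only class $0$. Their effect on their neighbors is linear, and we cancel it by adjusting the neighbors' fields.

Consider a link joining a site $i$ of type $\{0,1\}$ to a site $j$ of type $\{0,2\}$. It allows class $1$, with field $\log(\delta\theta)$, and one other class $l$, with field $0$. Here $\delta$ is small and $\theta>0$ is chosen below. Maximizing over the row of the link gives

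$$\beta(c_{il}+c_{jl})+\log(1+\delta\theta\psi),\qquad
\psi=\begin{cases}e^{\beta(y_i-y_j)}&\text{if }l=2,\\ e^{\beta(2y_i+y_j-2)}&\text{if }l=0.\end{cases}$$

Cancel the first term through the fields at $i$ and $j$. On the encoded states, the mixed difference of $\psi$ is negative for $l=2$ and positive for $l=0$. Choose $l$ and $\theta$ so that the mixed difference of $\theta\psi$ is the coefficient of this edge in $P$. Finally, add a field of order $\delta$ at one site of each block to match the linear coefficients of $P$.

After maximization over the links, the criterion is

$$\text{constant}+\sum_{v\in G'}E(s_v)+\delta Z(s)+O(\delta^2n).$$

On the encoded states, $Z$ equals $P$ plus a constant. It is Lipschitz in each block $s_v$, with a constant $C$ depending only on $\beta$ and $Q$. By (11), moving a block a distance $x$ from its nearest encoded state gains at most $C\delta x-\kappa x^2=O(\delta^2)$. Thus the maximum is a constant plus $\delta\,\iota(G)+O(\delta^2n)$.

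*Finite precision.* Replace $-\infty$ by $-L$. Each site has an allowed class with a bounded field. Reoptimizing the rows one at a time over their allowed classes therefore loses only $O(e^{-L})$ per row. Rounding the fields to accuracy $\xi$ changes the maximum by at most $N\xi$. By (11), a grid search in fixed dimension gives $\bar s$, and hence all the constants, in time polynomial in $1/\xi$. With $L=\lceil\log(1/\xi)\rceil$ we obtain rational data and a computed number $C_0$ such that

$$|\max U-C_0-\delta\,\iota(G)|=O(\delta^2n+N\xi). \tag{12}$$

In (a), $n$ and $N$ are $O(|G|)$. Choose first $\delta$, and then $\xi$ and $\varepsilon$, as small constants. An approximation within $\varepsilon N$ then gives $\iota(G)$ within any prescribed constant times $|G|$.

In (b), take $\delta$ to be a small constant divided by $n$. Place $R$ disjoint copies of the construction in one square image, with $R$ a large constant times $1/\delta$, and take $\xi=1/N$. The term $\delta\,\iota(G)$ becomes $R\delta\,\iota(G)$. The total error is $O(R\delta^2n)+O(1)<R\delta/2$, so $\iota(G)$ is determined exactly. □

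These instances confuse all three pairs of classes, including the pair $\{1,2\}$ at the repulsive links. Condition (R) rules this out.

## 4. An application to gray-level images

The experiment of Ambroise and Govaert (1998) divides a gray-level image into three classes. Consider this task with a common variance $\sigma^2$ and means $\mu_1<\mu_0<\mu_2$. Write $\mu_0=w\mu_1+(1-w)\mu_2$. Expanding the squares shows that, for every gray level $x_i$,

$$h_{i0}-wh_{i1}-(1-w)h_{i2}=\frac{(\mu_0-\mu_1)(\mu_2-\mu_0)}{2\sigma^2}+\log\frac{p_0}{p_1^wp_2^{1-w}}=:\Lambda .$$

Hence $h_{i0}-\min(h_{i1},h_{i2})\ge\Lambda$. Take $k(i)$ to be the likelier of the two outer classes. Then (R) holds *for every image and every neighborhood graph* provided that

$$\beta V_{\max}+\log(3B)\le\Lambda . \tag{13}$$

With equal proportions and means spaced $d\sigma$ apart, $\Lambda=d^2/2$. On large four-neighbor images the guaranteed ranges compare as follows.

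| Result | Start | Range of $\beta$ |
|---|---|---|
| Ambroise and Govaert (1998) | any | below $0.25$ |
| Wang (2026) | any | up to about $0.5$ |
| Theorem 2, $d=4$ | near-optimal | up to $1.3$ |
| Theorem 2, $d=6$ | near-optimal | up to $3.5$ |

No uniqueness theorem can cover this enlarged range. Take $d=4$, $\beta=1$, a four-neighbor torus, and the constant image $x_i=(\mu_0+\mu_1)/2$. Then $h_{i0}=h_{i1}=h_{i2}+16$. If $c_{i0}\ge0.9$ at all sites, the odds of class $0$ after one step are at least $e^{3.2}/(1+e^{-16})>9$. The same holds for class $1$. So $F$ preserves two disjoint compact convex sets, and each contains a fixed point.

Theorem 2 also applies with many classes. Suppose that class $0$ is a background with mean $0\in\mathbb R^{K-1}$, and that class $k$ has mean $d$ in channel $k$ and $0$ elsewhere. With identity covariances and equal proportions, $h_{ik}-h_{i0}=dx_{ik}-d^2/2$. Condition (R) then holds whenever the second largest channel of every pixel is at most

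$$\frac d2-\frac{\beta V_{\max}+\log(3BK)}{d}.$$

In words, no pixel should be bright in two channels.

## 5. Concluding remarks

For arbitrary data, the iteration converges to the maximizer from every start when $\beta V_{\max}\le2$. With at least three classes and three neighbors, the problem is NP-hard beyond this point. A reference class makes it tractable again, and for three gray levels with a common variance the admissible $\beta$ grows with the square of the separation.

The results have limits. Condition (R) must hold for the current parameters at each E-step, and we make no claim about the convergence of those parameters. The polynomial cost of the initialization is large, so it is a guarantee rather than a practical procedure. For the exceptional proportions in Theorem 2(c), part (a) still gives convergence from near-optimal starts, but with no bound on the rate or on $\varepsilon_0$. Finally, (13) does not cover four or more gray levels, since no single class then separates all the others.
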